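# Smaller Samples for Third-order Tensor Methods in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sampled derivatives are needed to reach an $(\epsilon_1,\epsilon_2,\epsilon_3)$-third-order critical point of a smooth non-convex finite sum in $\mathbb R^d$. Lucchi and Kohler obtained $O(\max(\epsilon_1^{-4/3},\epsilon_2^{-2},\epsilon_3^{-4}))$ iterations, using $\tilde O(\epsilon_1^{-10/3}+\epsilon_2^{-5}+\epsilon_3^{-10})$ sampled gradients and tensor batches proportional to $d$. Under the same smoothness assumption we keep their iteration bound, reduce the number of gradients and Hessians to $\tilde O(\epsilon_1^{-3}+\epsilon_2^{-3}+\epsilon_3^{-6})$, and replace the factor $d$ by $d^{1/3}$. A lower bound shows that the three exponents are optimal. The gain in the dimension comes from a new Khintchine inequality, which bounds the type-2 constant of the spectral norm of third-order tensors by $O(d^{1/6}\sqrt{\log d})$. This halves the best exponent we know of in the literature.

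## 1 Introduction

This paper concerns the finite-sum problem
$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],
$$
where the $f_i$ are smooth and possibly non-convex, and $n$ is too large for exact derivatives to be affordable. Third derivatives help in two ways: they shorten the worst-case run of a regularized Taylor method, and they detect degenerate saddle points that the Hessian misses.

Lucchi and Kohler (2019) showed that both benefits survive sub-sampling. Their method, STM, needs no more iterations than its deterministic counterpart, but its batches are large, for two reasons. First, the sampled tensor is controlled by a net argument, which costs a factor $d$. Second, all derivatives are estimated afresh at each iteration, to an accuracy set by the most demanding tolerance. A small $\epsilon_3$, for instance, forces gradients of accuracy $\epsilon_3^3$.

Our main contribution (Theorem 9) reduces both costs. For tolerances in $(0,1]$, write
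$$
\epsilon:=\min(\epsilon_1,\epsilon_2^{3/2},\epsilon_3^3),\qquad \eta:=\min(\epsilon_1,\epsilon_2,\epsilon_3^2)\ \ge\ \epsilon .
$$
The totals over a run are as follows, up to logarithmic factors in the last three columns.

| | iterations | gradients | Hessians | third derivatives |
|---|---|---|---|---|
| STM | $\epsilon^{-4/3}$ | $\epsilon^{-10/3}$ | $\epsilon^{-8/3}$ | $d\,\epsilon^{-2}$ |
| Theorem 9 | $\epsilon^{-4/3}$ | $\eta^{-3}$ | $\epsilon^{-4/3}\eta^{-1}$ | $d^{1/3}\epsilon^{-2/3}\eta^{-1}$ |

Each sample count improves for every choice of tolerances. When all three equal $\tau$, the total falls from $\tau^{-10}+d\tau^{-6}$ to $\tau^{-6}+d^{1/3}\tau^{-4}$. STM also evaluates $f$ exactly at every iteration, whereas our method uses no function values. The term $\eta^{-3}$ is optimal up to logarithms (Theorem 10).

The factor $d^{1/3}$ comes from a new tensor concentration inequality (Theorems 3 and 4). It needs only a bound on the spectral norms of the summands, so it also shrinks the tensor batches of STM itself. The dependence on the tolerances comes from a potential function that absorbs the gradient errors into the objective.

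## 2 Related work

**Sub-sampling and variance reduction.** Kohler and Lucchi (2017) analyzed sub-sampled cubic regularization. SPIDER (Fang et al., 2018) finds a small gradient with $O(\epsilon_1^{-3})$ samples. Our estimator takes its nested reference points from Zhou, Xu and Gu (2018a), and its Hessian correction of the gradient from Zhou, Xu and Gu (2018b). For second-order criticality, Arjevani et al. (2020) obtain $\tilde O(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})$ queries. Their lower bound of order $\epsilon_2^{-5}$ does not apply here, because their sampled Hessians need not be Lipschitz.

**High-order models.** Deterministic iteration bounds are due to Birgin et al. (2017) and Cartis, Gould and Toint (2020). Anandkumar and Ge (2016) and Zhu, Han and Jiang (2020) reach third-order critical points using exact derivatives. For finite sums with Lipschitz $p$-th derivatives, Wu et al. (2026) show that the optimal dependence on $n$ for first-order criticality is $n^{1-1/(2p)}$. Q. Zhou (2026) studies second-order criticality of finite sums. Our bounds concern third-order criticality and do not depend on $n$.

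**Tensor concentration.** The inequalities of Latała (2006), Bandeira et al. (2024) and Aden-Ali (2025) bound the type-2 constant of the order-three spectral norm by $\tilde O(d^{1/3})$. This corresponds to batches proportional to $d^{2/3}$. Sharper results hold for tensors with independent entries (Boedihardjo, 2025), but sampled derivatives have no such structure. Our proof uses a lift to many copies of a vector, as in work on tensor PCA (Wein, El Alaoui and Moore, 2019; Hastings, 2020). The idea of squaring the form and splitting the summands into two groups before lifting comes from the lower bound for three-query locally decodable codes of Alrabiah et al. (2023).

**Lower bounds.** Our hard instance is a chain in the sense of Carmon et al. (2020). It hides each link behind weakly biased signs, following Peng, Tang and Jia (2026), and localizes the noise as in Arjevani et al. (2023). We add periodic links that keep negative curvature even when the gradient tolerance is loose.

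## 3 Formulation

### 3.1 Notation and assumptions

Vectors carry the Euclidean norm. Matrices and tensors carry the spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric third-order tensor $T$, the contractions $T[u]$, $T[u,v]$ and $T[u]^3$ are a matrix, a vector and a scalar. By Banach's theorem, the norm of a symmetric tensor is attained at equal arguments, so $\|T\|=\max_{\|u\|=1}|T[u]^3|$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** Each $f_i$ is in $C^3(\mathbb R^d)$, and $f_i,\nabla f_i,\nabla^2f_i,\nabla^3f_i$ are $1$-Lipschitz. Moreover $f(x_0)-\inf f\le\Delta$, where $\Delta\ge1$.

This is the assumption of Lucchi and Kohler, after dividing the objective and the tolerances by the largest of their four Lipschitz constants. We also use their criticality measures:
$$
\chi_1(x)=\|\nabla f(x)\|,\qquad \chi_2(x)=\max\big(0,-\lambda_{\min}(\nabla^2f(x))\big),
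$$
$$
\chi_3(x)=\max\big\{|\nabla^3f(x)[y]^3|:\ \|y\|=1,\ |\nabla^2f(x)[y]^2|\le\zeta\big\},
$$
with $\max\emptyset=0$. A point is *critical* if $\chi_i(x)\le\epsilon_i$ for $i=1,2,3$.

We allow any $0\le\zeta\le\rho^2$, where $\rho:=\epsilon_3/60$. A restriction of this order is natural: both stationary points of $\epsilon_3t^3/3+t^4/24$ have curvature in $[0,6\epsilon_3^2]$ and third derivative of magnitude at least $2\epsilon_3$.

### 3.2 Sub-sampled model with anchors

Set
$$
r=\frac{\epsilon^{1/3}}{60},\qquad J=\lceil\log_2(1/r)\rceil,\qquad R_j=2^jr,\qquad \mu_j=\frac1{4J}\min\Big(r^2,\frac{\epsilon_1}{R_j}\Big)\quad(0\le j\le J).
$$
Then $r\le\rho$, $r^2\ge c\eta$ and $1\le R_J<2$. The sequence $\mu_jR_j$ is nondecreasing, and
$$
\frac{c\eta}{J}\le\mu_j\le\mu_0=\frac{r^2}{4J},\qquad \mu_jR_j\le\frac{\epsilon_1}{4J}.\tag{1}
$$
Let $\iota_j=1$ if $\mu_j=\mu_0$, and $\iota_j=0$ otherwise.

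For each level $j$ we store an anchor $a_j\in\mathbb R^d$ and estimates $g^j,B^j,T^j$ of the first three derivatives of $f$ at $a_j$. To *refresh level $j<J$ at $x$*, put $h=x-a_{j+1}$ and compute
$$
\begin{aligned}
g^j&=g^{j+1}+\iota_jB^{j+1}h+\operatorname{avg}_{i\in\mathcal S^g}\big[\nabla f_i(x)-\nabla f_i(a_{j+1})-\iota_j\nabla^2f_i(a_{j+1})h\big],\\
B^j&=B^{j+1}+\operatorname{avg}_{i\in\mathcal S^b}\big[\nabla^2f_i(x)-\nabla^2f_i(a_{j+1})\big],\\
T^j&=T^{j+1}+\operatorname{avg}_{i\in\mathcal S^t}\big[\nabla^3f_i(x)-\nabla^3f_i(a_{j+1})\big],
\end{aligned}\tag{2}
$$
using fresh uniform samples $\mathcal S^g,\mathcal S^b,\mathcal S^t$. For $j=J$, use plain sample averages of the three derivatives at $x$. In both cases, finish by setting $a_0=\dots=a_j=x$ and copying $(g^j,B^j,T^j)$ to all lower levels.

At iteration $k$ we will have $a_0=x_k$. The model is
$$
m_k(s)=g_k^\top s+\frac12B^0[s]^2+\frac16T^0[s]^3+\|s\|^4,\qquad g_k=g^0+\sum_{j=1}^J\mu_j(x_k-a_j).
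$$
The sum in $g_k$ pulls the iterate weakly toward the anchors. This pull is what makes expensive refreshes rare.

**Condition 1 (sampling).** In each refresh of level $j$, the three sample averages differ from their means by at most $\mu_jR_j/16$, $\mu_0/(32J)$ and $r/(4J)$, respectively.

### 3.3 Algorithm

As in STM, the model need only be minimized approximately.

**Condition 2 (step).** The step satisfies $m_k(s_k)\le0$. If $\|s_k\|<r$, then in addition
$$
\|\nabla m_k(s_k)\|\le r^3,\qquad \nabla^2m_k(s_k)\succeq-r^2I,
$$
and $|\nabla^3m_k(s_k)[y]^3|\le33\rho$ for every unit $y$ with $\nabla^2m_k(s_k)[y]^2\le15\rho^2$.

Such a step exists. Indeed, $m_k$ is coercive, and a global minimizer $s$ clearly meets the requirements on the value, gradient and Hessian. For a unit $y$, let $a=\nabla^2m_k(s)[y]^2$ and $b=\nabla^3m_k(s)[y]^3$. Then $m_k(s+ty)-m_k(s)=at^2/2+bt^3/6+t^4\ge0$ for all $t$. Hence $b^2\le72a$, and $72\cdot15<33^2$.

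**Algorithm 1 (anchored tensor method).** Let $K=\lfloor6\Delta/r^4\rfloor$. Refresh level $J$ at $x_0$. For $k=0,\dots,K$:

1. Find $s_k$ satisfying Condition 2 and set $x_{k+1}=x_k+s_k$.
2. If $\|s_k\|<r$, return $x_{k+1}$.
3. Otherwise take the largest $j$ with $\|x_{k+1}-a_j\|\ge R_j$ and refresh level $j$ at $x_{k+1}$.

The index in step 3 exists because $a_0=x_k$ and $R_0=r$. By construction, $\|x_k-a_j\|\le R_j$ for all $j$ at the start of each iteration, and $\|h\|\le2R_j$ in (2).

## 4 Meeting the sampling condition

We first prove the tensor inequality and then derive the sample sizes.

### 4.1 Concentration of third-order tensors

**Auxiliary results.** We use two results from Tropp (2012). The first is a consequence of Lieb's concavity theorem: for a fixed symmetric matrix $H$ and a random symmetric matrix $Z$,
$$
\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z).\tag{3}
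$$
The second is the matrix Hoeffding inequality. With probability at least $1-\delta$, the average of $b$ i.i.d. vectors in $\mathbb R^d$, or symmetric $d\times d$ matrices, of norm at most $M$ differs from its mean by at most
$$
CM\sqrt{\log(2d/\delta)/b}.\tag{4}
$$

Below, $\xi_1,\xi_2,\dots$ are independent uniform signs. We need a form of the matrix Khintchine inequality in which the variance is measured only on the vectors of interest.

**Lemma 1.** Let $K_i$ be finitely many symmetric $D\times D$ matrices. Let $\mathcal U$ be a set of unit vectors with $\sum_i\|K_i\psi\|^2\le V$ for all $\psi\in\mathcal U$. Then
$$
\mathbb E\sup_{\psi\in\mathcal U}\sum_i\xi_i\langle\psi,K_i\psi\rangle\le\sqrt{2V\log D}.
$$

*Proof.* For $\theta>0$ let $Z=\theta\sum_i\xi_iK_i-\frac{\theta^2}2\sum_iK_i^2$. We have $\log\mathbb Ee^{\theta\xi_iK_i}=\log\cosh(\theta K_i)\preceq\theta^2K_i^2/2$. Applying (3) to one sign at a time, and using monotonicity of the trace exponential, gives $\mathbb E\operatorname{tr}e^Z\le D$. By Jensen's inequality, $\mathbb E\lambda_{\max}(Z)\le\log D$. For every $\psi\in\mathcal U$,
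$$
\sum_i\xi_i\langle\psi,K_i\psi\rangle\le\lambda_{\max}(Z)/\theta+\theta V/2.
$$
Take the supremum and the expectation, and optimize over $\theta$. ∎

**Proof idea.** The squared norm of a signed sum of tensors is the maximum of a quartic form. After decoupling, this form is linear in half of the signs. We write it as a quadratic form in $u^{\otimes2\ell}$ and apply Lemma 1. The lift increases $\log D$ in proportion to $\ell$, but divides the dimension-dependent part of the variance by $\ell^2$.

**Lemma 2.** Let $T,Y$ be symmetric third-order tensors on $\mathbb R^d$ and let $\ell\ge1$ be an integer. There is a symmetric operator $K$ on $(\mathbb R^d)^{\otimes2\ell}$ such that, for every unit $u$, with $\psi=u^{\otimes2\ell}$ and $M=T[u]\,Y[u]$,
$$
\langle\psi,K\psi\rangle=\langle T[u,u],Y[u,u]\rangle,\qquad \|K\psi\|^2\le\|Mu\|^2+\|M^\top u\|^2+\frac{\|M\|_F^2}{\ell^2}.
$$

*Proof.* For a matrix $A$, let $A^{(a)}$ act as $A$ on the $a$-th tensor factor and as the identity on the others. With $w_1,\dots,w_d$ an orthonormal basis, define
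$$
K=\frac1{\ell^2}\sum_{a=1}^\ell\ \sum_{b=\ell+1}^{2\ell}\ \sum_{p=1}^dT[w_p]^{(a)}\,Y[w_p]^{(b)}.
$$
This operator is symmetric. Summed over $p$, the $(a,b)$ term replaces the factors of $\psi$ in positions $a,b$ by
$$
\sum_pT[w_p]u\otimes Y[w_p]u=\sum_pT[u]w_p\otimes Y[u]w_p,
$$
which is the matrix $M$. Therefore $\langle\psi,K\psi\rangle=u^\top Mu=\langle T[u,u],Y[u,u]\rangle$.

Let $Q=I-uu^\top$ and decompose
$$
M=(u^\top Mu)\,uu^\top+(QMu)u^\top+u(QM^\top u)^\top+QMQ.
$$
Split every tensor factor as $\mathbb Ru\oplus u^\perp$. Two terms are orthogonal whenever their sets of positions in $u^\perp$ differ. Collecting terms with the same set gives
$$
\|K\psi\|^2=(u^\top Mu)^2+\frac{\|QMu\|^2+\|QM^\top u\|^2}{\ell}+\frac{\|QMQ\|_F^2}{\ell^2},
$$
which implies the bound. ∎

**Theorem 3 (tensor Khintchine inequality).** Let $T_1,\dots,T_b$ be symmetric third-order tensors on $\mathbb R^d$, and let
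$$
\sigma^2=\max_{\|u\|=\|v\|=1}\sum_i\|T_i[u,v]\|^2\ \le\ \sum_i\|T_i\|^2 .
$$
Then
$$
\mathbb E\Big\|\sum_i\xi_iT_i\Big\|\le18\,d^{1/6}\sqrt{\log(2d)}\;\sigma .
$$

*Proof.* Normalize so that $\sigma=1$. Write $X=\sum_i\xi_iT_i$, $\lambda=\mathbb E\|X\|$ and $L=\log(2d)$.

*Step 1: decoupling.* We have $\|X\|^2\le\max_u\|X[u,u]\|^2$. In the expansion of this square, the diagonal terms sum to at most $1$. Let $I$ be a uniformly random subset of the indices. For $i\ne j$, the event $\{i\in I,\ j\notin I\}$ has probability $1/4$. With $Y=\sum_{j\notin I}\xi_jT_j$, Jensen's inequality therefore gives
$$
\lambda^2\le1+4\,\mathbb E\max_{\|u\|=1}\sum_{i\in I}\xi_i\langle T_i[u,u],Y[u,u]\rangle.\tag{5}
$$

*Step 2: two norms of $Y$.* Since $Y$ is a conditional expectation of $X$, we have $\mathbb E\|Y\|\le\lambda$. Next let $\|Y\|_\flat=\max_{\|u\|=1}\|Y[u]\|_F$. We claim that
$$
\mathbb E\|Y\|_\flat\le2\sqrt{dL}.\tag{6}
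$$
Summing over columns gives $\sum_i\|T_i[u]\|_F^2\le d$ for unit $u$. For a matrix $Z$ with $\|Z\|_F=1$ and singular value decomposition $\sum_ps_pu_pv_p^\top$, the contraction $T_i[Z]=\sum_ps_pT_i[u_p,v_p]$ satisfies
$$
\Big(\sum_i\|T_i[Z]\|^2\Big)^{1/2}\le\sum_ps_p\le\sqrt d .
$$
Now condition on $I$. Apply Lemma 1 to the symmetric operators $(u,Z)\mapsto(T_j[Z],T_j[u])$, $j\notin I$, on $\mathbb R^d\oplus\mathbb R^{d\times d}$, and to the vectors $(u,Z)/\sqrt2$ with $\|u\|=\|Z\|_F=1$. The supremum in the lemma equals $\|Y\|_\flat$, and we may take $V=d$ and $\log D\le2L$. This proves (6).

*Step 3: lifting.* Condition on $I$ and on the signs outside $I$. Let $K_i$ be the operator of Lemma 2 for the pair $(T_i,Y)$, and let $M_i=T_i[u]Y[u]$. For every vector $w$ we have $\sum_i\|T_i[u]w\|^2\le\|w\|^2$. Applying this to $w=Y[u,u]$, to $w=u$, and to the columns of $Y[u]$ gives
$$
\sum_i\|M_iu\|^2\le\|Y\|^2,\qquad \sum_i\|M_i^\top u\|^2\le\|Y\|^2,\qquad \sum_i\|M_i\|_F^2\le\|Y\|_\flat^2 .
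$$
Thus Lemma 1 applies to $\mathcal U=\{u^{\otimes2\ell}:\|u\|=1\}$, with $V=2\|Y\|^2+\|Y\|_\flat^2/\ell^2$ and $\log D\le2\ell L$. Substituting into (5) and using Step 2,
$$
\lambda^2\le1+8\sqrt{\ell L}\Big(\sqrt2\,\lambda+\frac{2\sqrt{dL}}\ell\Big)\le1+\frac{\lambda^2}2+64\ell L+16L\sqrt{d/\ell}.
$$
Choose $\ell=\lceil d^{1/3}\rceil\le2d^{1/3}$. Then $\lambda^2\le2+288\,d^{1/3}L\le18^2d^{1/3}L$. ∎

**Theorem 4 (tensor Hoeffding inequality).** Draw $b$ tensors uniformly, with or without replacement, from a finite population of symmetric third-order tensors on $\mathbb R^d$ of norm at most $M$. Let $\widehat T$ be their average and $\overline T$ the population mean. With probability at least $1-\delta$,
$$
\|\widehat T-\overline T\|\le\frac M{\sqrt b}\Big(36\,d^{1/6}\sqrt{\log(2d)}+\sqrt{2\log(1/\delta)}\Big).
$$

*Proof.* Suppose first that we sample with replacement. Symmetrization and Theorem 3 give
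$$
\mathbb E\|\widehat T-\overline T\|\le E:=36Md^{1/6}\sqrt{\log(2d)/b}.
$$
Changing one sample changes the norm by at most $2M/b$. The bounded differences inequality then yields, for $\theta>0$,
$$
\mathbb Ee^{\theta\|\widehat T-\overline T\|}\le\exp\big(\theta E+\theta^2M^2/(2b)\big).
$$
The expectation of a convex function of the sample sum is no larger without replacement than with it (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vector-valued populations). So this bound holds in both cases, and Markov's inequality completes the proof. ∎

In particular, the tensor batch of STM can be reduced from $\tilde O(d\,\epsilon^{-2/3})$ to $\tilde O(d^{1/3}\epsilon^{-2/3})$ with no other change to that method.

### 4.2 Sample sizes

**Lemma 5.** Let $\Lambda=\log(6d(K+2)/\delta)$. In a refresh of level $j$, sample with replacement, with sizes
$$
n_g^j=\Big\lceil\frac{C\Lambda R_j^{2\iota_j}}{\mu_j^2}\Big\rceil,\qquad n_b^j=\Big\lceil\frac{C\Lambda J^4R_j^2}{r^4}\Big\rceil,\qquad n_t^j=\Big\lceil\frac{C\Lambda J^2d^{1/3}R_j^2}{r^2}\Big\rceil .
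$$
Then Condition 1 holds throughout the run with probability at least $1-\delta$.

*Proof.* Let $j<J$. By Assumption 1 and $\|h\|\le2R_j$, the gradient summands in (2) have norm at most $2R_j^{1+\iota_j}$. The Hessian and tensor summands have norm at most $2R_j$. The same bounds hold for $j=J$, since $R_J\ge1$.

Given the past, the summands of each average are i.i.d. Apply (4) to the first two averages and Theorem 4 to the third, each with failure probability $\delta/(3(K+2))$. There are at most $K+2$ refreshes, so a union bound finishes the proof. ∎

Any batch larger than $n$ can be replaced by the full sum.

## 5 Worst-case complexity analysis

The error in $g_k$ may be nearly as large as $\epsilon_1$, which can far exceed $r^3$. A step therefore need not decrease $f$. We show that it decreases a perturbed objective, and that this objective also drops whenever an anchor moves. Conditions 1 and 2 are assumed throughout Section 5.1.

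### 5.1 Auxiliary lemmas

Define the gradient error contributed by level $j$ as
$$
e_j=\big(g^j-\nabla f(a_j)\big)-\big(g^{j+1}-\nabla f(a_{j+1})\big),
$$
where the second bracket is omitted for $j=J$.

**Lemma 6.** At each iteration, $\|e_j\|\le\mu_jR_j/8$ for all $j$, and
$$
\|g_k-\nabla f(x_k)\|\le\frac{\epsilon_1}2,\qquad \|B^0-\nabla^2f(x_k)\|\le\frac{r^2}4,\qquad \|T^0-\nabla^3f(x_k)\|\le\frac r2 .
$$

*Proof.* Induction over the refreshes gives
$$
\|B^j-\nabla^2f(a_j)\|\le\frac{(J+1-j)\mu_0}{32J},\qquad \|T^j-\nabla^3f(a_j)\|\le\frac{(J+1-j)r}{4J}.
$$
At $j=0$ these imply the Hessian and tensor bounds.

A refresh of level $j$ sets $e_i=0$ for $i<j$ and leaves $e_i$ unchanged for $i>j$. The new $e_j$ is the sampling error of the gradient average, plus the term $\iota_j(B^{j+1}-\nabla^2f(a_{j+1}))h$ if $j<J$. The first has norm at most $\mu_jR_j/16$. The second has norm at most $\iota_j\mu_0R_j/16\le\mu_jR_j/16$.

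Finally,
$$
g_k-\nabla f(x_k)=\sum_{j=0}^Je_j+\sum_{j=1}^J\mu_j(x_k-a_j),\tag{7}
$$
and by (1) this has norm at most $\epsilon_1/16+\epsilon_1/4$. ∎

Using the anchors and errors in force at iteration $k$, define
$$
F_k(x)=f(x)+\sum_{j=1}^Jp_j(x),\qquad p_j(x)=e_j^\top(x-a_j)+\frac{\mu_j}2\|x-a_j\|^2 .
$$
This function appears only in the analysis. Lemma 6 implies
$$
p_j\ge-\frac{\mu_jR_j^2}{128}\ \text{ everywhere},\qquad p_j(x)\ge\frac38\mu_jR_j^2\ \text{ if }\|x-a_j\|\ge R_j.\tag{8}
$$
Since $\mu_jR_j^2\le1/J$, we have $F_k\ge\inf f-1$. Also $F_0(x_0)=f(x_0)$.

**Lemma 7.** If $\|s_k\|\ge r$ and iteration $k$ refreshes level $j$, then
$$
F_{k+1}(x_{k+1})\le F_k(x_k)-\tfrac13\max(r^4,\mu_jR_j^2).
$$

*Proof.* By (7), $g_k-\nabla F_k(x_k)=e_0$, which has norm at most $r^3/4$. The Hessians of $F_k$ and $f$ differ by $\sum_{j\ge1}\mu_jI$, and $\sum_{j\ge1}\mu_j\le r^2/4$. Hence $\|B^0-\nabla^2F_k(x_k)\|\le r^2/2$. The third derivatives of $F_k$ and $f$ agree.

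Put $t=\|s_k\|\ge r$. Taylor's theorem and $m_k(s_k)\le0$ give
$$
F_k(x_{k+1})-F_k(x_k)\le-t^4+\frac{r^3t}4+\frac{r^2t^2}4+\frac{rt^3}{12}+\frac{t^4}{24}\le-\frac{r^4}3 .
$$
If $j=0$, then $F_{k+1}=F_k$ and $\mu_0R_0^2\le r^4$, so the claim follows.

If $j\ge1$, the refresh replaces $p_1,\dots,p_j$ by functions that vanish at $x_{k+1}$, and leaves the others unchanged. Since $\mu_iR_i$ is nondecreasing, $\sum_{i<j}\mu_iR_i^2\le\mu_jR_j^2$. By (8),
$$
F_k(x_{k+1})-F_{k+1}(x_{k+1})=\sum_{i=1}^jp_i(x_{k+1})\ge\Big(\frac38-\frac1{128}\Big)\mu_jR_j^2\ge\frac13\mu_jR_j^2 .
$$
Adding the two decreases proves the lemma. ∎

**Lemma 8.** If $\|s_k\|<r$, then $x_{k+1}$ is critical.

*Proof.* The first three derivatives of $\|s\|^4$ at $s_k$ have norms at most $4r^3$, $12r^2$ and $24r$. Together with Lemma 6 and Taylor's theorem, this gives
$$
\begin{aligned}
\|\nabla f(x_{k+1})-\nabla m_k(s_k)\|&\le\tfrac12\epsilon_1+\big(\tfrac14+\tfrac14+\tfrac16+4\big)r^3\le\tfrac12\epsilon_1+5r^3,\\
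\|\nabla^2f(x_{k+1})-\nabla^2m_k(s_k)\|&\le\big(\tfrac14+\tfrac12+\tfrac12+12\big)r^2\le14r^2,\\
\|\nabla^3f(x_{k+1})-\nabla^3m_k(s_k)\|&\le\big(\tfrac12+1+24\big)r\le26r .
\end{aligned}
$$
By Condition 2, $\chi_1(x_{k+1})\le\epsilon_1/2+6r^3\le\epsilon_1$ and $\chi_2(x_{k+1})\le15r^2\le\epsilon_2$.

Let $y$ be a unit vector with $\nabla^2f(x_{k+1})[y]^2\le\zeta\le\rho^2$. Then $\nabla^2m_k(s_k)[y]^2\le15\rho^2$, because $r\le\rho$. Therefore $|\nabla^3f(x_{k+1})[y]^3|\le33\rho+26r\le\epsilon_3$. ∎

### 5.2 Main result

**Theorem 9 (worst-case complexity).** Let Assumption 1 hold, and let $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1]$, $0\le\zeta\le(\epsilon_3/60)^2$ and $\delta\in(0,1)$. Run Algorithm 1 with the sample sizes of Lemma 5. With probability at least $1-\delta$, it returns a point with $\chi_i\le\epsilon_i$ for $i=1,2,3$ within
$$
O\big(\Delta\max(\epsilon_1^{-4/3},\epsilon_2^{-2},\epsilon_3^{-4})\big)
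$$
iterations, and the total numbers of component gradients, Hessians and third derivatives that it evaluates are, respectively,
$$
\tilde O\big(\Delta\eta^{-3}\big),\qquad \tilde O\big(\Delta\,\epsilon^{-4/3}\eta^{-1}\big),\qquad \tilde O\big(\Delta\,d^{1/3}\epsilon^{-2/3}\eta^{-1}\big).
$$
In particular, the total number of component evaluations is
$$
\tilde O\Big(\Delta\big(\epsilon_1^{-3}+\epsilon_2^{-3}+\epsilon_3^{-6}+d^{1/3}\eta^{-2}\big)\Big).
$$
Here $\tilde O$ hides only powers of $\log(2d\Delta/(\epsilon\delta))$.

*Proof.* Work on the event of Lemma 5. The sequence $F_k(x_k)$ can decrease by at most $\Delta+1\le2\Delta$ in total. By Lemma 7, at most $K$ iterations have $\|s_k\|\ge r$. So the algorithm returns within $K+1=O(\Delta\epsilon^{-4/3})$ iterations, and its output is critical by Lemma 8.

Lemma 7 also bounds the number of refreshes of level $j$ by
$$
N_j\le1+\frac{6\Delta}{\mu_jR_j^2}\le\frac{7\Delta}{\mu_jR_j^2}.
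$$
Each sampled index costs at most two evaluations of any given derivative. By (1),
$$
N_jn_b^j=\tilde O\Big(\frac{\Delta}{\eta r^4}\Big),\qquad N_jn_t^j=\tilde O\Big(\frac{\Delta d^{1/3}}{\eta r^2}\Big).
$$

For the gradients there are two cases.

- If $\iota_j=0$, then $\mu_j=\epsilon_1/(4JR_j)$, so $N_jn_g^j=\tilde O(\Delta R_j\epsilon_1^{-3})=\tilde O(\Delta\eta^{-3})$.
- If $\iota_j=1$, then $N_jn_g^j=\tilde O(\Delta\mu_0^{-3})=\tilde O(\Delta r^{-6})$. These samples also require Hessians. Since $r^2\ge c\eta$, the count fits within both the gradient bound and the Hessian bound.

Summing over the $J+1$ levels gives the three totals. The last bound follows from $\epsilon^{2/3}\ge\eta$. ∎

**Lower bound.** The next theorem shows that none of the exponents $3,3,6$ can be lowered. A query is a pair $(i,x)$, and the answer consists of the value and all derivatives of $f_i$ at $x$.

**Theorem 10.** There are absolute constants $c,C$ with the following property. Let $\epsilon_1,\epsilon_2,\epsilon_3\le c$, $\zeta\ge0$, $d\ge1/\eta$ and $n\ge C\eta^{-2}\log(1/\eta)$. For every randomized algorithm that makes at most $c\,\eta^{-3}/\log^3(1/\eta)$ queries, there is an instance satisfying Assumption 1 with $\Delta=1$ on which its output is critical with probability less than $1/2$.

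The proof is in Appendix A. For $\Delta=1$, $n$ as in Theorem 10, and $\eta^{-1}\le d\le\eta^{-3}$, the two theorems determine the complexity of third-order criticality to be
$$
\tilde\Theta\big(\epsilon_1^{-3}+\epsilon_2^{-3}+\epsilon_3^{-6}\big).
$$

## 6 Conclusion

Third-order critical points of a finite sum can be found at the deterministic iteration rate, with a total sample count that is optimal in each tolerance up to logarithms, and with tensor batches that grow as $d^{1/3}$.

Three limitations remain. First, we do not know whether the exponent $1/3$ is optimal. Any improvement of Theorem 3 carries over directly to Theorem 9, and a polylogarithmic constant there would make our bound tight up to logarithms for all $d\ge1/\eta$. Second, like the theorem of Lucchi and Kohler, ours counts iterations and derivative evaluations, and makes no claim about the time needed to satisfy Condition 2. Third, Algorithm 1 needs an upper bound on the Lipschitz constant of the third derivative, to which STM adapts using exact function values.

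## Appendix A. Proof of the lower bound

We construct a random instance on which every algorithm succeeds with average probability at most $3/8$.

### A.1 Construction

For a large absolute constant $C_1$, fixed in Section A.3, set
$$
m=\lceil200\log(1/\eta)\rceil,\qquad \beta=C_1m\eta,\qquad N=\lfloor1/\beta\rfloor .
$$
The constant $c$ in the theorem is chosen last, so $\beta$ is as small as we need. The variables $x_{jk}$ form $N$ blocks of size $m$. We use at most $Nm+3\le1/\eta$ coordinates, and the functions do not depend on the others. The starting point is $0$.

Draw independent uniform signs $b_{jk}$. Given these, draw independent signs $\xi_{ijk}$, for $i\le n$, with mean $\beta b_{jk}$.

Let $\varphi_\pm:\mathbb R\to[0,1]$ be fixed smooth functions with bounded derivatives and $\varphi_++\varphi_-\ge1$. They are specified in Section A.3. Let $\Psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/8]$ and to $0$ on $[1/4,\infty)$. Define
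$$
P_j=\frac1m\sum_k\varphi_{b_{jk}}(x_{jk}),\qquad \pi_0=1,\qquad \pi_j=\Psi(P_j),\qquad \Theta_j=\Psi\Big(\sum_{l=j}^N\pi_l\Big),
$$
$$
H=\sum_{j=1}^N\pi_{j-1}(P_j-1),\qquad Z_{ij}=\frac1{2m}\sum_k(\xi_{ijk}-\beta b_{jk})(\varphi_+-\varphi_-)(x_{jk}),
$$
$$
f_i=c_0\Big(\beta H+\sum_{j=1}^N\pi_{j-1}\Theta_jZ_{ij}+U\Big).
$$
Here $U$ is a deterministic function, also specified in Section A.3. Its derivatives of orders $1$ to $4$ are bounded by $C$, and $U(0)-\inf U\le C$.

**Smoothness.** Let $D$ denote differentiation along a unit vector with blocks $w_1,\dots,w_N$, and put $w_0=0$. For $1\le p\le4$,
$$
|D^pH|\le C\sum_j(\|w_{j-1}\|+\|w_j\|)^p\le C\sqrt N .
$$
Also $|H|\le N$. Thus $\beta H$ and its first four derivatives are bounded by $C$.

For the noise term, fix $x$ and let $j^*\le N+1$ be the least positive index with $\sum_{l\ge j^*}\pi_l\le1/4$. For $j<j^*$, the function $\Theta_j$ vanishes near $x$. Since $\Psi\ge0$ has bounded second derivative, $|\Psi'|\le C\sqrt\Psi$. Hence $|D\pi_l|\le C\sqrt{\pi_l}\,\|w_l\|$, while $|D^p\pi_l|\le C\|w_l\|^2$ for $2\le p\le4$. As $\sum_{l\ge j^*-1}\pi_l\le5/4$, the Cauchy–Schwarz inequality gives
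$$
\sum_{l\ge j^*-1}|D^p\pi_l|\le C\qquad(0\le p\le4).
$$
The chain rule now gives $|D^p\Theta_j|\le C$ for $j\ge j^*$. By Leibniz's rule,
$$
\Big|D^p\sum_j\pi_{j-1}\Theta_jZ_{ij}\Big|\le C\max_{j,k}|\xi_{ijk}-\beta b_{jk}|\qquad(0\le p\le4).\tag{9}
$$
So every instance satisfies Assumption 1 with $\Delta=1$, for a small absolute constant $c_0$ that does not depend on $C_1$.

By Hoeffding's inequality and the assumption on $n$, with probability at least $7/8$,
$$
\Big|\frac1n\sum_i\xi_{ijk}-\beta b_{jk}\Big|\le\eta\quad\text{for all }j,k.\tag{10}
$$
The proof of (9) applies to arbitrary coefficients. On the event (10), the gradient and Hessian of $f$ are therefore within $C\eta$ of those of $c_0(\beta H+U)$ at every point.

### A.2 The chain is revealed slowly

Let $q=\lfloor c'/\beta^2\rfloor$ for a small absolute constant $c'$. Divide time into $N$ phases of $q$ queries, and count the output as a final query. Note that $Nq\ge c\eta^{-3}/\log^3(1/\eta)$.

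Consider a modified oracle that, during phase $j$, answers as though $\pi_l\equiv0$ for all $l\ge j$. The terms with index above $j$ then vanish, and $\Theta_j=1$. Moreover,
$$
\beta P_j+Z_{ij}=\frac1{2m}\sum_k\big[\beta(\varphi_++\varphi_-)+\xi_{ijk}(\varphi_+-\varphi_-)\big](x_{jk}).
$$
So the answers up to the end of phase $j$ depend only on the signs of earlier blocks and on at most $q$ rows $(\xi_{ijk})_{k\le m}$ of block $j$. Given $(b_{jk})_k$, these rows are i.i.d. We may therefore draw $q$ rows in advance and assign them to the indices $i$ in order of first appearance in the phase.

Condition on these rows, on the earlier blocks, and on the algorithm's randomness. All query points of phase $j$ are then fixed. The signs $b_{jk}$, $k\le m$, are conditionally independent; call their conditional means $\nu_k$.

The variables $|\nu_k|$ are i.i.d., and $\mathbb E|\nu_k|$ is the total variation distance between $q$ independent signs of mean $\beta$ and $q$ of mean $-\beta$. By Pinsker's inequality this is at most $C\beta\sqrt q\le1/8$. Hence $\frac1m\sum_k|\nu_k|\le1/4$, except with probability $e^{-m/32}$.

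In that case, since $\varphi_++\varphi_-\ge1$, the conditional mean of $P_j$ at any query point is at least
$$
\frac1m\sum_k\frac{1-|\nu_k|}2\ge\frac38 .
$$
By Hoeffding's inequality, $P_j\le1/4$ has conditional probability at most $e^{-m/32}$. The same bound holds for $P_l$ with $l>j$, whose signs are still uniform.

A union bound shows that, except with probability $2N^2q\,e^{-m/32}\le1/4$, every query of every phase $j$ has $P_l>1/4$ for all $l\ge j$. On this event the modified and true functions agree near each query point, so the two runs coincide. In particular, with probability at least $3/4$ the output satisfies $P_N>1/4$.

### A.3 Points with $P_N>1/4$ are not critical

Assume (10). Let $j$ be the first index with $P_j>1/8$, so that $\pi_{j-1}=1$. As a function of block $j$, $H$ equals $G(P_j)$ plus a constant, where
$$
G(t)=t+\Psi(t)(P_{j+1}-1)
$$
and the second term is absent if $j=N$. Since $\Psi'\le0$ and $P_{j+1}\le1$, we have $G'\ge1$. We choose $\varphi_\pm$ and $U$ according to which tolerance attains $\eta$. The constants $c,C$ below do not depend on $C_1$.

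**Case $\eta=\epsilon_1$.** Let $\varphi_\pm(t)=(1\mp\tanh t)/2$ and $U=\frac\beta m\sum_{j,k}\omega(x_{jk})$. Here $\omega$ is smooth, even and convex, vanishes on $[-1,1]$, and has slope $1$ on $[2,\infty)$.

Since $P_j>1/8$, some $k$ has $b_{jk}x_{jk}<1$. For this coordinate,
$$
-b_{jk}\,\partial_{jk}(\beta H+U)\ge\frac\beta m\Big(\frac1{2\cosh^2x_{jk}}+|\omega'(x_{jk})|\Big)\ge cC_1\eta .
$$
Thus $\chi_1\ge(cC_1-C)\eta>\epsilon_1$ for large $C_1$.

**Case $\eta=\epsilon_2$.** Let $U=0$, $\varphi_+(t)=\kappa(\sin t)$ and $\varphi_-(t)=\kappa(\cos t)$. Here $\kappa$ is smooth, with $\kappa(s)=|s|$ for $|s|\ge1/16$ and $|s|\le\kappa(s)\le1/16$ otherwise.

Since $P_j>1/8$, at least $m/16\ge2$ coordinates of block $j$ have $\varphi_{b_{jk}}(x_{jk})>1/16$. At each of them, $\varphi_{b_{jk}}''=-\varphi_{b_{jk}}<-1/16$. Choose a unit vector $v$ supported on two such coordinates and orthogonal to $\nabla P_j$. Then
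$$
\nabla^2H[v]^2=G'(P_j)\,\nabla^2P_j[v]^2\le-\frac1{16m}.
$$
For large $C_1$ it follows that
$$
\nabla^2f[v]^2\le-cC_1\eta,\tag{11}
$$
and so $\chi_2>\epsilon_2$.

**Case $\eta=\epsilon_3^2$.** Keep the functions $\varphi_\pm$ of the previous case, so that (11) holds. Put $\tau=\sqrt{C_1\eta}\le1$. With three additional variables $(z,t)\in\mathbb R^2\times\mathbb R$, let
$$
U=\tau^4W(z/\tau)+\sqrt{1+t^2},\qquad W(z)=\sin z_1+\sin z_2+\sin(z_1+z_2).
$$
The tensor $\nabla^3W$ can vanish only if $\cos z_1=\cos z_2=\cos(z_1+z_2)=0$, which is impossible. By periodicity its norm is bounded below. At every point there is therefore a unit vector $u$ in the $z$-plane with
$$
|\nabla^3f[u]^3|\ge c\tau,\qquad |\nabla^2f[u]^2|\le C\tau^2 .
$$

Suppose $\chi_1\le\epsilon_1$, since otherwise there is nothing to prove. As $\epsilon_1$ is small, $|t|\le1$, so the curvature along the $t$-axis is at least $c\ge c\tau^2$. By (11), some direction in the chain variables has curvature at most $-c\tau^2$. Let $v$ be one of these two directions, chosen so that $\nabla^2f[v]^2\cdot\nabla^2f[u]^2\le0$.

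The function $f$ is a sum of separate functions of the chain variables, of $z$, and of $t$. Hence some unit vector $y=u\cos\theta+v\sin\theta$ has $\nabla^2f[y]^2=0$, with $\cos\theta\ge c$. Changing the sign of $v$ if necessary, the two contributions to $\nabla^3f[y]^3$ have the same sign. For every $\zeta\ge0$ we obtain
$$
\chi_3\ge c\tau=c\sqrt{C_1}\,\epsilon_3>\epsilon_3
$$
once $C_1$ is large.

In all three cases, the output is critical with probability at most $1/4+1/8$ over the instance and the algorithm. Some fixed instance therefore has success probability less than $1/2$. ∎
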